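# A LOWER BOUND FOR EXPLICIT CONVEX SOLUTIONS IN LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed positive denominator, the optimal value of a linear fractional program over an $n$-dimensional box is a convex piecewise linear function of the numerator. We ask how many two-term maxima are needed to express it exactly, starting from affine functions and allowing nonnegative linear combinations free of charge. A linear objective needs only $n$, and enumeration of the vertices always succeeds with $2^n-1$. We show that almost every denominator needs $\Omega(2^n/n^2)$, even with arbitrary real constants, unlimited depth and reuse of intermediate results. For each fixed $\varepsilon>0$ and large $n$, explicit integer denominators of polynomial length need $2^{(1-\varepsilon)n}$. The same bounds hold for input-convex maxout networks which optimize exactly over the Charnes–Cooper polytope, although it has only $2n$ facets. The sign restriction matters: with subtraction, $O(n2^{n/2})$ maxima always suffice.

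## I. Introduction:

Linear fractional programs whose only constraints are bounds on the variables occur wherever a weighted average is to be made large by a choice of weights. Assortment selection under the logit model [17] is one instance. Charnes and Cooper [5] solved such problems explicitly, for any constraints $a\le Ax\le b$ with $A$ of full row rank, by means of their reduction [4] to linear programming.

For a linear objective, Ben-Israel and Charnes [3] had already obtained a solution which is explicit in a stronger sense. After a change of variables it reads

$$\max_{0\le x_j\le 1}\Big(c_0+\sum_j c_jx_j\Big)=c_0+\sum_j\max(c_j,0). \tag{1.1}$$

This is one fixed expression for all $c$, and its convexity is visible from its form. The fractional solution in [5] instead sorts the coefficients, locates a stopping index, and divides by a sum which depends on the outcome. Here we determine how far that procedure is from having an expression like (1.1).

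We use the canonical form of [5] for a positive denominator, scaled to the unit box, with the variables that are absent from the denominator removed. Let $n\ge2$, $B=\{0,1\}^n$ and $\hat x=(1,x)$. Fix $d=(d_0,\dots,d_n)$ with all $d_j>0$, write $D(x)=d^T\hat x$, and put

$$V(c)=\max_{x\in[0,1]^n}\frac{c^T\hat x}{D(x)}=\max_{x\in B}\frac{c^T\hat x}{D(x)},\qquad c\in\mathbb R^{n+1}. \tag{1.2}$$

By [4], $V(c)$ is also the maximum of $c^T\eta$ over

$$Q=\{\eta:\ d^T\eta=1,\ \ 0\le\eta_j\le\eta_0,\ j=1,\dots,n\}, \tag{1.3}$$

a projective image of the cube.

A *scheme* of length $m$ is a sequence of functions of $c$,

$$f_i=\max(g_i,g_i'),\quad i=1,\dots,m,\qquad f_{m+1}=g_{m+1}, \tag{1.4}$$

in which each *argument* $g$ of $f_i$ has the form

$$g(c)=\alpha+\beta^Tc+\sum_{l<i}\lambda_lf_l(c). \tag{1.5}$$

There are $2m+1$ arguments. Their constants are arbitrary real numbers, which may depend on $d$ in any way. The scheme is *convex* if all $\lambda_l\ge0$. Let $m(d)$ be the least length of a convex scheme with $f_{m+1}=V$. The last expression in (1.2) gives $m(d)\le2^n-1$.

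Convex schemes include the $(\max,+)$ recursions of dynamic programming studied by Jerrum and Snir [10]. They are also the input-convex networks of [2], in the maxout form used by Hertrich and Loho [7]. The latter authors showed that such a network has size at least half the extension complexity of the polytope over which it optimizes. (The extension complexity is the least number of facets of a polytope projecting onto the given one.) For (1.3) this yields no more than $n$.

Hertrich and Stargalla [8] obtained exponential bounds for bipartite matchings and directed spanning trees, which do have small linear programs. On $v$ nodes, however, those polytopes have dimension of order $v^2$ and only $2^{O(v\log v)}$ vertices. Any bound for them is therefore subexponential in the size of the linear program.

Our results distinguish three classes of denominators.

1. For almost all $d$, including most integer vectors with entries of $O(n^2)$ bits,
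$$2m(d)+1\ \ge\ \frac{2^n}{(n-1)^2}. \tag{1.6}$$
Vertex enumeration is thus optimal within a factor $O(n^2)$. For each fixed $k\ge2$ and all $n\ge k$, we also give explicit integers $d_j$ of polynomial length with $2m(d)+1\ge 2^{(1-1/k)n}/(kn)$.
2. Whenever $D$ takes distinct values at the vertices, $2m(d)+1\ge2^{n/4}$.
3. In general, $m(d)$ is quasi-polynomial in $n$ if and only if the number of values of $D$ at the vertices is.

A polytope of extension complexity $r$ has at most $2^r$ vertices, and hence a convex scheme of length below $2^r$. Since $Q$ has $2n$ facets, (1.6) gives the largest possible gap between the two measures, up to a constant factor in the exponent.

Section II develops a counting argument common to all three classes. Section III treats the first class and Section IV the other two. We then return to the restriction $\lambda_l\ge0$ in Section V, and close with examples.

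## II. Slopes at the Vertices:

Fix a convex scheme for $V$. We may suppose that every $\alpha$ in (1.5) is zero. To see this, replace each function $f$ by its directional derivative

$$f^*(c)=\lim_{\epsilon\downarrow0}\frac{f(d+\epsilon c)-f(d)}{\epsilon}.$$

If $g_i(d)=g_i'(d)$, then $f_i^*$ is the maximum of the derivatives of its two arguments. Otherwise it is the derivative of the larger argument, which we list twice. We obtain a convex scheme of the same length without constant terms. Its output is $V$, because $V(d+\epsilon c)=1+\epsilon V(c)$. This also shows that the lower bounds for convex schemes require exactness only in a neighborhood of $c=d$.

All the $f_i$ are now convex and vanish at the origin. With $e_0,\dots,e_n$ the unit vectors, put

$$r_{j,0}=-e_j,\qquad r_{j,1}=e_j-e_0,$$

and for $x\in B$ define

$$C_x=\Big\{ud+\sum_{j=1}^n\mu_jr_{j,x_j}:\ u\in\mathbb R,\ \mu_j\ge0\Big\}. \tag{2.1}$$

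The vectors $r_{j,x_j}$ are independent and orthogonal to $\hat x$, while $d^T\hat x>0$. Hence $C_x$ has interior points. Also $r_{j,x_j}^T\hat z\le0$ for every $z$ in the box. Therefore

$$V(c)=u=\frac{c^T\hat x}{D(x)}\qquad\text{on }C_x. \tag{2.2}$$

By a *ratio* we shall mean a function $K/D$ on $B$, where $K$ is affine and $D$ is our fixed denominator. Its *levels* are the nonempty sets $\{x\in B:K(x)/D(x)=y\}$. The first lemma attaches a ratio to every intermediate result of the scheme.

**Lemma 1:** *For each $f_i$ there is a ratio $y_i$ such that, whenever $f_i$ is linear on $C_x$, its coefficient of $c_0$ there is $y_i(x)$. For the output we may take $y_{m+1}=1/D$.*

*Proof.* Comparison of coordinates gives

$$D(x)e_0=d+\sum_jd_j\big[(1-x_j)r_{j,0}-x_jr_{j,1}\big]. \tag{2.3}$$

Each of the vectors $d,r_{j,0},r_{j,1}$ which has a nonzero coefficient in (2.3) belongs to $C_x$. Suppose $f_i(c)=v^Tc$ on $C_x$. Multiplying (2.3) by $v^T$ gives $D(x)v_0=K_i(x)$, where

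$$K_i(x)=f_i(d)+\sum_jd_j\big[(1-x_j)f_i(r_{j,0})-x_jf_i(r_{j,1})\big]. \tag{2.4}$$

Formula (2.4) defines an affine function on all of $B$, and we set $y_i=K_i/D$. By (2.2), $V(d)=1$ and $V(r_{j,0})=V(r_{j,1})=0$, so that $K_{m+1}=1$. ∎

**Lemma 2:** *If $f_i$ is linear on $C_x$, then one of its arguments $g$ equals $f_i$ throughout $C_x$. Every $f_l$ with $\lambda_l>0$ in this argument is linear on $C_x$, and*

$$y_i(x)=\beta_0+\sum_{l:\,\lambda_l>0}\lambda_ly_l(x). \tag{2.5}$$

*Proof.* Choose an argument $g$ which equals $f_i$ at an interior point of $C_x$. On $C_x$, the function $g-f_i$ is convex and nonpositive. Since it vanishes at an interior point, it vanishes identically there.

If $\lambda_l>0$, then on $C_x$ the function $\lambda_lf_l$ is a linear function minus a sum of convex functions. It is thus concave as well as convex. As it vanishes at the origin, it is linear on $C_x$. Comparing coefficients of $c_0$ gives (2.5). ∎

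We now charge each vertex to one argument. Suppose the subsets of $B$ have been classified as *large* or *small*, in such a way that every small set has at most $T$ points and every level of $1/D$ is small.

Given $x\in B$, take the least $i$ such that $f_i$ is linear on $C_x$ and the level of $y_i$ through $x$ is small. Such an index exists, since $m+1$ qualifies. Charge $x$ to an argument $g$ of $f_i$ supplied by Lemma 2. Call the list

$$\big(y_l(x):\ \lambda_l>0\text{ in }g\big)$$

the *pattern* of $x$. By Lemma 2 and the minimality of $i$,

$$x\text{ lies in a large level of every }y_l\text{ in its pattern.} \tag{2.6}$$

**Lemma 3:** *If at most $P$ patterns occur among the vertices charged to any one argument, then*

$$2^n\le(2m+1)PT. \tag{2.7}$$

*If no ratio has two large levels, we may take $P=1$.*

*Proof.* By (2.5), vertices charged to the same argument of $f_i$ with the same pattern lie in one level of $y_i$. That level is small, so there are at most $T$ of them. This proves (2.7). The last assertion follows from (2.6). ∎

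## III. Regular Denominators:

Write $\dim X$ for the dimension of the affine hull of $X$. For $2\le k\le n$, call $d$ *$k$-regular* if the following two conditions hold.

(i) $D$ takes distinct values on $B$.

(ii) Whenever $2\le t\le k$ and $X_1,\dots,X_t$ are nonempty subsets of $t$ different levels of one ratio,

$$\sum_{i=1}^t\dim X_i\ \le\ \dim(X_1\cup\dots\cup X_t)-1. \tag{3.1}$$

**Theorem 1:** *If $d$ is $k$-regular, then*

$$2m(d)+1\ \ge\ \frac{2^{\,n+1-\lceil n/k\rceil}}{1+(k-2)n}\ \ge\ \frac{2^{(1-1/k)n}}{kn}. \tag{3.2}$$

*In particular, every $n$-regular $d$ satisfies (1.6).*

*Proof.* Call a set large if its dimension is at least $n/k$. An affine space of dimension $r$ projects injectively onto some $r$ coordinates, and so contains at most $2^r$ points of $B$. We may therefore take $T=2^{\lceil n/k\rceil-1}$. The levels of $1/D$ are single points and are small. By (3.1), a ratio has at most $k-1$ large levels.

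To bound $P$, let $X$ be any nonempty set of vertices which are charged to one argument and have pairwise different patterns. We claim that

$$|X|\le1+(k-2)\dim X. \tag{3.3}$$

This is clear if $|X|=1$. Otherwise some $y_l$ in the pattern is not constant on $X$. Its levels divide $X$ into parts $X_1,\dots,X_t$, and (2.6) gives $2\le t\le k-1$. Induction on $|X|$, followed by (3.1), yields

$$|X|\le t+(k-2)\sum_i\dim X_i\le(k-1)+(k-2)(\dim X-1),$$

which is (3.3). Thus we may take $P=1+(k-2)n$, and Lemma 3 gives (3.2). For $k=n$ we have $T=1$ and $P=(n-1)^2$. ∎

It remains to produce regular denominators. The next lemma is closely related to Lovász's formula [12] for the span of subspaces cut by a generic hyperplane; see also Raz and Wigderson [14]. We give a direct proof of the statement needed here.

**Lemma 4:** *If $d_0,\dots,d_n$ are algebraically independent over $\mathbb Q$, then $d$ is $n$-regular.*

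*Proof.* Condition (i) is immediate. For (ii), let $\kappa\in\mathbb R^{n+1}$ and distinct numbers $\theta_1,\dots,\theta_t$ satisfy

$$\kappa^T\hat x=\theta_i\,d^T\hat x\qquad(x\in X_i,\ \ i=1,\dots,t). \tag{3.4}$$

For nonempty $X\subseteq B$, put

$$U(X)=\{v\in\operatorname{span}_{\mathbb R}(\hat x:x\in X):\ d^Tv=0\}.$$

Since $d^T\hat x>0$, this space has dimension $\dim X$.

In characteristic zero a derivation extends to any finitely generated field extension [11, Chapter VIII]. Extend $\partial/\partial d_j$ from $\mathbb Q(d)$ to a derivation $\partial_j$ of the field $\mathbb Q(d,\kappa)\subset\mathbb R$, which contains the $\theta_i$. Applying it to (3.4) gives

$$(\partial_j\kappa)^T\hat x=(\partial_j\theta_i)\,d^T\hat x+\theta_i\hat x_j\qquad(x\in X_i,\ \ j=0,\dots,n). \tag{3.5}$$

These are linear equations in $\hat x$ with real coefficients, so they hold on the real span of these $\hat x$. If $J$ is the square matrix with rows $(\partial_j\kappa)^T$, we obtain

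$$Jv=\theta_iv\qquad\text{for all }v\in U(X_i). \tag{3.6}$$

The spaces $U(X_i)$ thus lie in different eigenspaces of one matrix, and their sum is direct.

This sum is contained in $U(X_1\cup\dots\cup X_t)$, and by (3.4) it is orthogonal to $\kappa$. The containment is proper. Indeed, for $x\in X_1$ and $z\in X_2$, the vector $\hat x/D(x)-\hat z/D(z)$ belongs to the larger space and has scalar product $\theta_1-\theta_2\ne0$ with $\kappa$. Comparing dimensions gives (3.1). ∎

**Theorem 2:**

*(a) All positive $d$ outside a set of Lebesgue measure zero are $n$-regular.*

*(b) If the $d_j$ are drawn independently and uniformly from $\{1,\dots,2^{5n^2}\}$, then $d$ is $n$-regular with probability at least $1-2^{-n^2}$.*

*(c) For $2\le k\le n$, the following $d$ is $k$-regular:*

$$d_j=H^{\nu_j},\qquad H=(2n+2)^{2n},\qquad \nu_j=\sum_{i=1}^kj^i(kn^k+1)^{i-1},\qquad j=0,\dots,n. \tag{3.7}$$

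*For fixed $k$, its binary length is polynomial in $n$.*

*Proof.* The algebraically dependent vectors lie in countably many hypersurfaces, so (a) follows from Lemma 4.

For the other parts we reduce condition (ii) to the nonvanishing of finitely many polynomials. Call a list $X_1,\dots,X_t$ of nonempty subsets of $B$, with $2\le t\le k$, *crowded* if each $X_i$ is affinely independent and

$$\dim(X_1\cup\dots\cup X_t)\le\sum_i\dim X_i\le n.$$

Any violation of (3.1) contains a crowded list: replace each set by an affine basis and, if the sum of the dimensions exceeds $n$, delete points until it equals $n$. A crowded list has at most $t+n\le2n$ points in all. There are consequently at most $(n2^n)^{2n}$ such lists.

For each crowded list, regard (3.4) as a homogeneous linear system in $(\kappa,\theta)$, with matrix $M(d)$. Among the minors of $M$ which are not identically zero in $d$, choose one of greatest order, and call it $\Phi$. Only the last $t$ columns of $M$ depend on $d$, and they are linear in $d$. Hence $\Phi$ is a homogeneous integer polynomial of degree at most $k$. In each row of $M$, the absolute values of all the polynomial coefficients sum to at most $2n+2$. The absolute values of the coefficients of $\Phi$ therefore sum to at most $H$.

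We claim that (ii) holds if none of these polynomials vanishes at $d$. If it failed, the system for some crowded list would have a solution with distinct $\theta_i$. Since $\Phi(d)\neq0$, the rank of $M$ is constant near $d$, and Cramer's rule extends this solution continuously to all nearby $d'$. The $\theta_i$ remain distinct. Choosing a nearby positive $d'$ with algebraically independent entries contradicts Lemma 4.

For (b), recall that a nonzero polynomial of degree $e$ vanishes at a uniform random point of $\{1,\dots,R\}^{n+1}$ with probability at most $e/R$; see [15]. Apply this to the polynomials $\Phi$ and to the fewer than $4^n$ differences $D(x)-D(z)$ with $x\ne z$. The probability of failure is at most

$$\frac{n(n2^n)^{2n}+4^n}{2^{5n^2}}\le2^{-n^2}.$$

For (c), the $d_j$ are distinct powers of $H$, so (i) holds. Consider a sum $\nu_{j_1}+\dots+\nu_{j_e}$ with $e\le k$ given. Its digits in base $kn^k+1$ are the first $k$ power sums of $j_1,\dots,j_e$. By Newton's identities they determine this multiset of indices. Different monomials of a given $\Phi$ thus become different powers of $H$. If $H^p$ is the highest power which occurs, its term has absolute value at least $H^p$, while the other terms total at most $(H-1)H^{p-1}$. Hence $\Phi(d)\ne0$. Finally, $\log_2d_j=\nu_j\log_2H\le n^{O(k^2)}$. ∎

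Theorems 1 and 2 establish the first characterization of Section I.

## IV. Arbitrary Positive Denominators:

We now drop regularity. Let $N$ be the number of values taken by $D$ on $B$.

**Theorem 3:**

*(a) If $N=2^n$, then $2m(d)+1\ge2^{n/4}$.*

*(b) For every positive $d$,*

$$m(d)<nN\qquad\text{and}\qquad N\le\big(2m(d)+1\big)^{2\log_2(2n+1)}. \tag{4.1}$$

*Thus, along any sequence of positive denominators, $m(d)\le 2^{(\log n)^{O(1)}}$ if and only if $N\le 2^{(\log n)^{O(1)}}$.*

*Proof.* (a) Let $X$ and $Z$ be levels of a ratio $K/D$, with values $\theta\ne\theta'$. For $x\in X$ and $z\in Z$, the vector $x+z$ determines both

$$D(x)+D(z)\qquad\text{and}\qquad K(x)+K(z)=\theta D(x)+\theta'D(z).$$

It therefore determines $D(x)$ and $D(z)$, and hence $x$ and $z$.

We now use the standard bound for the binary adder channel: the sum of two independent $\{0,1\}$-valued random variables has entropy at most $3/2$ bits [6, Section 15.3]. Take $x$ and $z$ independent and uniform on $X$ and $Z$. The entropy of $x+z$ is $\log_2(|X||Z|)$, and by subadditivity it is at most $3n/2$. So no ratio has two levels of more than $2^{3n/4}$ points. Calling such sets large, we may apply Lemma 3 with $P=1$ and $T=2^{3n/4}$.

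(b) The first inequality comes from the knapsack recursion. For each attainable value $w$, let $F_j(w)$ be the maximum of $c_0+\sum_{i=1}^jc_ix_i$ over binary $x_i$ with $d_0+\sum_{i=1}^jd_ix_i=w$. Then

$$F_j(w)=\max\{F_{j-1}(w),\ c_j+F_{j-1}(w-d_j)\},\qquad V=\max_wF_n(w)/w,$$

where unattainable terms are omitted. Stage $1$ uses no maxima, each later stage uses at most $N$, and the final expression uses $N-1$.

For the second inequality put $s=2m(d)+1$, and call a set large if it has at least $2^n/s$ points. We use the following standard observation; see [9] for more on estimates of this kind. An affine function which is constant on a large set takes at most

$$W=(2n+1)^{\log_2s}$$

values on $B$.

To verify it, choose a maximal set $I\subseteq\{1,\dots,n\}$ for which the corresponding coefficients have distinct subset sums. Fixing the coordinates outside $I$ leaves at most one vertex at which the function has a given value. Thus $2^{n-|I|}\ge2^n/s$, or $|I|\le\log_2s$. By maximality, every other coefficient is a combination of those in $I$ with multipliers $0,\pm1$. Every subset sum is then a combination of them with integer multipliers in $[-n,n]$, which proves the observation.

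If $1/D$ has a large level, we get $N\le W$. If some ratio $K/D$ has two large levels, with values $\theta$ and $\theta'$, then

$$(\theta'-\theta)D=(K-\theta D)-(K-\theta'D)$$

gives $N\le W^2$. If neither occurs, Lemma 3 applies with $P=1$ and some $T<2^n/s$, contradicting (2.7). Hence $N\le W^2=s^{2\log_2(2n+1)}$. ∎

## V. Schemes with Subtraction:

Returning to (1.5), we allow the $\lambda_l$ to have either sign. A scheme has *depth* $L$ if $f_1,\dots,f_m$ can be divided into $L$ layers so that the arguments in each layer use only $c$ and earlier layers. The output may use all layers. We write $z^+=\max(z,0)$.

**Theorem 4:** *For schemes with arbitrary signs which compute $V$ exactly, the following hold.*

*(a) For every positive $d$, length $O(n2^{n/2})$ suffices.*

*(b) If the $d_j$ are algebraically independent, depth $L$ requires length at least $L(2^{n/L}-1)$.*

*(c) If $D(x)=1+\sum_j2^{j-1}x_j$ and all constants of the scheme are rational, their denominators have total binary length $\Omega(2^n)$.*

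Part (a) shows that (1.6) fails without convexity. Parts (b) and (c) adapt two known devices, dimension over $\mathbb Q$ as in Shoup and Smolensky [16] and divisibility by primes as in Alekseev [1].

*Proof.* (a) Put $\gamma_j=c_j/d_j$ for $j\ge1$, and $\bar D=d_0+\dots+d_n$. The function

$$F(u)=\max_{x\in B}\,(c-ud)^T\hat x=c_0-ud_0+\sum_jd_j(\gamma_j-u)^+ \tag{5.1}$$

is strictly decreasing and has its zero at $V(c)$. Since $\min(p,q)=p+q-\max(p,q)$, we can sort the $\gamma_j$ into $t_1\ge\dots\ge t_n$ with $O(n^2)$ maxima. A further $O(n^2)$ maxima give all the quantities $(\gamma_j-t_s)^+$ and $F(t_s)^+$.

For $s<n$, let $x^s$ be the indicator vector of $\{j:\gamma_j>t_{s+1}\}$, and put

$$\Delta_s=t_s-t_{s+1},\qquad E_s=F(t_{s+1})^+-F(t_s)^+.$$

Between $t_{s+1}$ and $t_s$ the slope of $F$ is $-D(x^s)$. Thus $E_s/D(x^s)$ is the length of the part of this interval lying below $V$. Allowing for the two unbounded intervals, we get

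$$V=t_n-\frac{(-F(t_n))^+}{\bar D}+\frac{F(t_1)^+}{d_0}+\sum_{s=1}^{n-1}\frac{E_s}{D(x^s)}. \tag{5.2}$$

It remains to carry out the divisions in the last sum. Fix $s$. We have $0\le E_s\le\bar D\Delta_s$, and we have available

$$z_j=(\gamma_j-t_{s+1})^+-(\gamma_j-t_s)^+=\Delta_sx_j^s.$$

Divide the coordinates into two halves, and write vertices as $(\sigma,\tau)$. For each assignment $\sigma$ to the first half, form

$$\pi_\sigma=\sum_{j:\,\sigma_j=0}z_j+\sum_{j:\,\sigma_j=1}(\Delta_s-z_j).$$

This is zero if $x^s$ agrees with $\sigma$, and is at least $\Delta_s$ otherwise. Define $\pi'_\tau$ likewise for the second half, and set

$$G_\sigma=(E_s-\bar D\pi_\sigma)^+,\qquad G'_\tau=\Big(\sum_\sigma\frac{G_\sigma}{D(\sigma,\tau)}-\frac{\bar D}{d_0}\pi'_\tau\Big)^+. \tag{5.3}$$

Then $G_\sigma$ equals $E_s$ for the $\sigma$ which agrees with $x^s$, and is zero otherwise. It follows that $G'_\tau$ equals $E_s/D(x^s)$ for the $\tau$ which agrees with $x^s$, and is zero otherwise. So $\sum_\tau G'_\tau$ is the required quotient. The cost is $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}$ maxima for each $s$.

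(b) Write $f_i=g_i'+h_i$, where $h_i=(g_i-g_i')^+$. After substitution, each $h_i$ is the positive part of an affine combination of $c$ and the $h_l$ in earlier layers. The output is an affine combination of $c$ and all the $h_i$.

Each $C_x$ contains a ball on which every $h_i$ either vanishes or equals its affine combination. There the coefficient of $c_0$ in the output is a sum of products of constants, one product for each active path from $c_0$ to the output. If the layers have sizes $m_1,\dots,m_L$, the number of possible paths is at most $\prod_l(1+m_l)\le(1+m/L)^L$.

By (2.2), these products span all the numbers $1/D(x)$ over $\mathbb Q$. Those $2^n$ numbers are linearly independent over $\mathbb Q$, since a relation among them would hold identically in $d$, and each has its own pole. Hence $(1+m/L)^L\ge2^n$.

(c) Let $q$ be the product of the denominators of the constants. By induction, every affine piece of every $f_i$ has coefficients in $\mathbb Z[1/q]$. By (2.2), this ring contains $1,1/2,\dots,1/2^n$. Every prime up to $2^n$ therefore divides $q$, and Chebyshev's estimate $\sum_{p\le y}\log p=\Omega(y)$ completes the proof. ∎

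## VI. Examples:

Take first $n=40$ and $d=(1,1,\dots,1)$. Here $N=41$, and Theorem 3 gives a convex scheme with fewer than $1640$ maxima. Now perturb $d$, by as little as we please, to an $n$-regular vector. Theorem 1 gives

$$2m(d)+1\ge2^{40}/39^2,\qquad\text{so that}\qquad m(d)>3.6\times10^8.$$

With subtraction, (5.2) and (5.3) use fewer than $8.2\times10^7$ maxima. The procedure of [5], which may branch and divide, solves either problem by sorting forty numbers and making one pass.

Regular vectors also lie arbitrarily near $(1,0,\dots,0)$. An arbitrarily small change in the denominator can thus raise the $n$ maxima of (1.1) to $\Omega(2^n/n^2)$.

Finally, exactness is essential. The equation $F(u)=0$ from (5.1) can be written

$$u=\frac1{\bar D}\Big(c_0+\sum_{j=1}^n\max(c_j,\,d_ju)\Big). \tag{6.1}$$

The right side is a contraction in $u$ with factor $1-d_0/\bar D$. Iterating it from $u=0$ gives convex schemes. When all $d_j\in[1,2]$ and all $|c_j|\le1$, they reach error $\varepsilon\le 1/2$ with $O(n^2\log(1/\varepsilon))$ maxima. So $V$ is the fixed point of a convex expression with $n$ maxima, and is easily approximated in this range. For almost every $d$, an exact convex expression without the self-reference needs $\Omega(2^n/n^2)$.

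## Conclusion:

The argument rests on Lemma 1. Wherever an intermediate result is linear on a cone of optimality, its slope in $c_0$ is given by a linear fractional function of the vertex, with the original denominator. For a generic denominator, the levels of such a function lie in independent directions, and an argument can then be charged with at most $(n-1)^2$ vertices.

Charging each input to the first step at which a property changes is a familiar device in monotone complexity. The role of $N$ also has a precedent in proof complexity, in the lower bounds of Part and Tzameret [13] for refuting subset-sum equations with large coefficients. The ratios (2.4), and the count of patterns (3.3), are to our knowledge new.

Two questions remain. One is the factor of order $n^2$ between (1.6) and enumeration. The other concerns schemes with subtraction, arbitrary real constants and unrestricted depth, for which we have proved no superpolynomial lower bound. Subtraction is now known to give polynomial schemes for maximum-weight matching [18], and (1.2) is a natural next test of its power.

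## ADDENDUM

The table collects the bounds for exact schemes of length $m$, with all $d_j>0$.

| Scheme | Denominator | Necessary | Sufficient |
|---|---|---|---|
| Convex | $n$-regular (almost all $d$) | $2m+1\ge 2^n/(n-1)^2$ | $m=2^n-1$ |
| Convex | explicit, (3.7) | $2m+1\ge 2^{(1-1/k)n}/(kn)$ | $m=2^n-1$ |
| Convex | distinct vertex values | $2m+1\ge 2^{n/4}$ | $m=2^n-1$ |
| Convex | $N$ vertex values | $2m+1\ge N^{1/(2\log_2(2n+1))}$ | $m<nN$ |
| Any signs | algebraically independent | $m\ge L(2^{n/L}-1)$ at depth $L$ | $m=O(n2^{n/2})$, depth unrestricted |

## BIBLIOGRAPHY

[1] Alekseev, Y., "A Lower Bound for Polynomial Calculus with Extension Rule," Computational Complexity Conference, 2021.

[2] Amos, B., L. Xu and J. Z. Kolter, "Input Convex Neural Networks," International Conference on Machine Learning, 2017.

[3] Ben-Israel, A. and A. Charnes, "An Explicit Solution of a Special Class of Linear Programming Problems," *Operations Research* 16, 1968, pp. 1166–1175.

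[4] Charnes, A. and W. W. Cooper, "Programming with Linear Fractional Functionals," *Naval Research Logistics Quarterly* 9, 1962, pp. 181–186.

[5] Charnes, A. and W. W. Cooper, "An Explicit General Solution in Linear Fractional Programming," Research Report CS 58, Center for Cybernetic Studies, University of Texas, 1971.

[6] Cover, T. M. and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[7] Hertrich, C. and G. Loho, "Neural Networks and (Virtual) Extended Formulations," arXiv:2411.03006.

[8] Hertrich, C. and M. Stargalla, "Tropical Circuits with Scalar Multiplication Gates," arXiv:2607.11540, 2026.

[9] Jain, V., A. Sah and M. Sawhney, "Anticoncentration versus the Number of Subset Sums," *Advances in Combinatorics*, 2021.

[10] Jerrum, M. and M. Snir, "Some Exact Complexity Results for Straight-Line Computations over Semirings," *Journal of the ACM* 29, 1982, pp. 874–897.

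[11] Lang, S., *Algebra*, revised 3rd ed. (Springer, 2002).

[12] Lovász, L., "Flats in Matroids and Geometric Graphs," in *Combinatorial Surveys* (Academic Press, 1977), pp. 45–86.

[13] Part, F. and I. Tzameret, "Resolution with Counting: Dag-Like Lower Bounds and Different Moduli," *Computational Complexity* 30, 2021.

[14] Raz, O. E. and A. Wigderson, "Subspace Arrangements, Graph Rigidity and Derandomization through Submodular Optimization," arXiv:1901.09423, 2019.

[15] Schwartz, J. T., "Fast Probabilistic Algorithms for Verification of Polynomial Identities," *Journal of the ACM* 27, 1980, pp. 701–717.

[16] Shoup, V. and R. Smolensky, "Lower Bounds for Polynomial Evaluation and Interpolation Problems," *Computational Complexity* 6, 1997, pp. 301–311.

[17] Talluri, K. and G. van Ryzin, "Revenue Management under a General Discrete Choice Model of Consumer Behavior," *Management Science* 50, 2004, pp. 15–33.

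[18] "Virtual Extended Formulations from Efficient Optimization," arXiv:2612.21167, 2026.
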